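# How Many Turning Arcs Make a Gaussian Random Field? The Exact Total Variation Threshold on the $d$-Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** The turning arcs algorithm approximates an isotropic Gaussian random field on $\mathbb S^d$ by a sum of $L$ random Gegenbauer waves. This paper determines when the output becomes statistically indistinguishable from its target. For a growing set of observed degrees, the total variation distance between the two fields is $2\Phi(\Delta/2)-1+o(1)$, where $\Delta$ is explicit and does not involve the covariance. When the degrees $1,\dots,M$ are observed, the critical number of waves for the best design is asymptotic to $\pi^{-1}(3/5)^{3/2}M^{5/2}\sqrt{\log M}$ on $\mathbb S^2$, and to a constant times $M^{(3d-1)/2}$ for $d\ge3$. The optimal design and an optimal test are identified, and vector-valued fields are covered. The proofs rest on a general central limit theorem in total variation, which allows the number of summands to exceed the dimension by only logarithmic factors.

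**Keywords:** Turning arcs · Gegenbauer polynomials · Total variation · High-dimensional central limit theorem · Spherical Poisson waves

## 1 Introduction

Gaussian random fields on the sphere are reference models in cosmology and the earth sciences (Marinucci and Peccati, 2011). Simulated realizations often serve to calibrate statistics whose distributions are unknown. This use is justified for all statistics at once exactly when the simulated field is close to the model in total variation.

Alegría, Emery and Lantuéjoul (2020) introduced the turning arcs algorithm, a spherical analogue of the turning bands of Matheron (1973). It adds $L$ independent Gegenbauer waves, each with a random pole, a random degree $\kappa$ and a random amplitude $\varepsilon$. The covariance is exact for every $L$, but the output is not Gaussian. Those authors asked which distributions of $\varepsilon$ and $\kappa$ give the fastest convergence, and how large $L$ should be. Their answers rely on a Berry–Esseen bound at a single point and on visual inspection of the realizations.

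Bourguin et al. (2022) asked a similar question for a Poisson number of waves of one large degree on $\mathbb S^2$. Their multivariate and functional results are upper bounds for smooth test functions. Sparse sums of such waves are studied by Greco and Marinucci (2026). Among general tools, high-dimensional saddlepoint approximations (Tang and Reid, 2021; Katsevich, 2025) control the density of a sum of $L$ vectors in $\mathbb R^D$, the latter with an error of order $D^2/L$. The transition found here occurs at $L=o(D^2)$. The closest sharp results concern Wishart matrices, for which Rácz and Richey (2019) computed the limiting distance, and Wishart tensors of fixed order, for which De and Kunisky (2026) found the threshold. Those models are analogous to waves of fixed degree on spheres of growing dimension. Here the sphere is fixed and the degrees grow.

This paper makes three contributions.

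1. It computes the asymptotic total variation distance between the output of the algorithm and its target, including in the critical window.
2. It minimizes this distance over all degree distributions and all uniformly bounded amplitudes, which gives the critical number of waves with its exact constant.
3. It proves a central limit theorem for bounded random vectors under a non-lattice condition, which can apply when $L$ exceeds $D$ by only logarithmic factors.

Section 2 fixes the notation and Section 3 states the results. Examples are given in Section 4, consequences for practice in Section 5, and conclusions in Section 6. The proofs are in the Appendices.

## 2 Background

### 2.1 Isotropic Gaussian Random Fields and Spherical Harmonics

Fix $d\ge2$. Let $\sigma$ be the uniform probability measure on $\mathbb S^d$, and write $G_n$ for the Gegenbauer polynomial $G_n^{(d-1)/2}$. The spherical harmonics of degree $n\geq1$ form a space of dimension $N_n\asymp n^{d-1}$. Let $Y_n:\mathbb S^d\to\mathbb R^{N_n}$ list a basis of this space that is orthonormal in $L^2(\sigma)$. The addition theorem reads

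$$K_n(x,y):=Y_n(x)\cdot Y_n(y)=\frac{2n+d-1}{d-1}\,G_n(x\cdot y),\qquad |Y_n(x)|^2=N_n .$$

Our results involve two moments, which do not depend on $x$:

$$r_n=\int K_n(x,y)^3\,\sigma(dy),\qquad q_n=\int K_n(x,y)^4\,\sigma(dy).$$

Since $\int K_n^2\,d\sigma=N_n$, we have $q_n\ge N_n^2$. By Marinucci and Wigman (2014) and Marinucci and Rossi (2015), there are constants $C_d>0$ such that

$$q_n\sim\frac{24}{\pi^2}\,n^2\log n\quad(d=2),\qquad q_n\sim C_d\,n^{3d-4}\quad(d\ge3).\tag{2.1}$$

The same works give $r_n\asymp n^{2d-3}$ for even $n$. For odd $n$, $r_n=0$ by parity.

The target is the centered Gaussian field with covariance $\sum_n b_{n,d}\,G_n(x\cdot y)$, where $(b_{n,d})$ is a Schoenberg sequence. If $b_{n,d}>0$, the component of degree $n$ of any square-integrable field can be written uniquely as

$$\sqrt{\frac{(d-1)\,b_{n,d}}{2n+d-1}}\;z_n\cdot Y_n(x),\qquad z_n\in\mathbb R^{N_n}.\tag{2.2}$$

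For the target, the $z_n$ are independent standard Gaussian vectors.

### 2.2 The Turning Arcs Algorithm at Finite Resolution

Let $\varepsilon,\kappa,\omega$ be independent, with $\mathbb E\varepsilon^2=1$, $\mathbb P(\kappa=n)=a_n$ and $\omega\sim\sigma$. The algorithm returns $L^{-1/2}$ times the sum of $L$ independent copies of the wave

$$\varepsilon\,\sqrt{\frac{b_{\kappa,d}\,(2\kappa+d-1)}{a_\kappa\,(d-1)}}\;G_\kappa(\omega\cdot x).$$

We assume throughout that $|\varepsilon|\le\varepsilon_{\max}$ for a fixed constant $\varepsilon_{\max}\geq1$.

The output is a polynomial, so its law is singular to that of the target if infinitely many $b_{n,d}$ are positive. A resolution must therefore be specified. Let $\Lambda$ be a finite set of degrees $n\ge1$ with $a_n>0$ and $b_{n,d}>0$. We denote by $\mathcal D$ the total variation distance between the laws of the output and of the target, both projected on the degrees in $\Lambda$. Our convention is $d_{TV}(\mu,\nu)=\sup_E|\mu(E)-\nu(E)|$.

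Degree $0$ is the spatial average. It is left out because random signs make it lattice-valued, and it can be simulated exactly with one normal variable. Harmonics of positive degree have mean zero, so we do not need $\mathbb E\varepsilon=0$.

## 3 The Distance to the Gaussian Target

### 3.1 Scalar-Valued Case

Let $\Phi$ be the standard normal distribution function, and let $\mathrm{He}_3(y)=y^3-3y$ and $\mathrm{He}_4(y)=y^4-6y^2+3$. Write $W_n=N_n^{-1/2}z_n\cdot Y_n$ for the standardized component of degree $n$ of the observed field.

**Theorem 1.** *Let $L\to\infty$. Let $\Lambda$, $(a_n)$, the law of $\varepsilon$ and the covariance vary in any way such that*

$$\min_{n\in\Lambda}\ \frac{La_n}{N_n(\log L)^{d+1}}\longrightarrow\infty.\tag{3.1}$$

*Then $\mathcal D=2\Phi(\Delta/2)-1+o(1)$, where*

$$\Delta^2=\frac{(\mathbb E\varepsilon^3)^2}{6L}\sum_{n\in\Lambda}\frac{r_n}{a_n}+\frac{(\mathbb E\varepsilon^4)^2}{24L^2}\sum_{n\in\Lambda}\frac{q_n}{a_n^2}.\tag{3.2}$$

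*If $\Delta$ has a limit in $(0,\infty)$, the distance is attained, up to $o(1)$, by the event $\{V>\Delta^2/2\}$, where*

$$V=\sum_{n\in\Lambda}\sum_{j=3}^4\frac{\mathbb E\varepsilon^j}{j!}\,La_n\Big(\frac{N_n}{La_n}\Big)^{j/2}\int \mathrm{He}_j(W_n)\,d\sigma.\tag{3.3}$$

In particular, $\mathcal D\to0$ if and only if $\Delta\to0$, and $\mathcal D\to1$ if and only if $\Delta\to\infty$. The proof is in Appendix A.

Condition (3.1) asks that each degree receive somewhat more waves than it has coefficients. It is necessary up to the logarithmic factor: if $La_n\le N_n/(2d+2)$ for some $n\in\Lambda$ tending to infinity, then $\mathcal D\to1$ (Appendix B, Case 1).

### 3.2 Extension to Vector-Valued Random Fields

Consider a $p$-variate target, with $p$ fixed, whose Schoenberg matrices $B_{n,d}=\Gamma_{n,d}\Gamma_{n,d}^\top$ are invertible for $n\in\Lambda$. The wave of Alegría et al. (2020) is then

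$$\varepsilon\,\sqrt{\frac{p\,(2\kappa+d-1)}{a_\kappa\,(d-1)}}\;\Gamma_{\kappa,d}\,e_\iota\;G_\kappa(\omega\cdot x),$$

where $e_\iota$ is an independent, uniformly chosen vector of the canonical basis of $\mathbb R^p$. In (2.2), replace $\sqrt{b_{n,d}}$ by $\Gamma_{n,d}$, so that $z_n$ becomes a $p\times N_n$ matrix and $W_n$ has $p$ components.

**Theorem 2.** *Theorem 1 holds for $p$-variate fields, with the two terms of (3.2) multiplied by $p^2$ and $p^3$ respectively. In (3.3), $a_n$ is replaced by $a_n/p$ and the sum also runs over the components of $W_n$.*

### 3.3 Optimal Choice of the Distributions of $\varepsilon$ and $\kappa$

Let $\Lambda=\{1,\dots,M\}$ and define

$$L_M=\frac{p^{3/2}}{\sqrt{24}}\Big(\sum_{n=1}^Mq_n^{1/3}\Big)^{3/2}.$$

By (2.1),

$$L_M\sim p^{3/2}\times\begin{cases}\pi^{-1}(3/5)^{3/2}\,M^{5/2}\sqrt{\log M}&\text{if }d=2,\\[2pt] (C_d/24)^{1/2}(d-\tfrac13)^{-3/2}\,M^{(3d-1)/2}&\text{if }d\ge3.\end{cases}\tag{3.4}$$

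The next result compares all designs, including those that violate (3.1).

**Theorem 3.** *Let $M\to\infty$ and $L/L_M\to\gamma\in[0,\infty]$. Then*

$$\inf\mathcal D\longrightarrow2\Phi\Big(\frac1{2\gamma}\Big)-1,$$

*where the infimum is over all laws of $\varepsilon$ and $\kappa$ allowed in Section 2.2. The limit is attained when $\varepsilon$ is a random sign and, uniformly in $1\le n\le M$,*

$$a_n=(1-o(1))\,\frac{q_n^{1/3}}{\sum_{k=1}^Mq_k^{1/3}}.\tag{3.5}$$

The spare probability in (3.5) can be given to the unobserved degrees, which keeps the covariance exact. The optimal design is the same for every covariance. The proof is in Appendix B.

### 3.4 The Underlying Central Limit Theorem

Let $X$ be a centered random vector in $\mathbb R^D$ with identity covariance, and let $t\in(0,1)$. Put

$$\xi=\sqrt{(1-t)/L}\;X,\qquad S_t=\xi_1+\dots+\xi_L+\sqrt t\,g,\qquad \Delta_j^2=\frac{L^2}{j!}\,\mathbb E(\xi\cdot\xi')^j.$$

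Here $\xi',\xi_1,\dots,\xi_L$ are independent copies of $\xi$, and $g$ is an independent standard Gaussian vector. Note that $\mathbb E(\xi\cdot\xi')^j=|\mathbb E\xi^{\otimes j}|^2\ge0$.

**Theorem 4.** *Fix $A\ge1$ and $c_0\in(0,1]$. Let $L\to\infty$, and let $D$, $X$, $t$, $\alpha\in(0,1]$ and $\beta>0$ vary so that:*

- *(H1) $D\le L^A$ and $t\ge L^{-A}$;*
- *(H2) $\mathbb P\{\cos(\xi\cdot u-y)\le1-c_0\}\ge\alpha\,\mathbb P\{|\xi\cdot u|>1\}$ for all $y\in\mathbb R$ and $|u|\le L^{A+1}$;*
- *(H3) $|\xi|^2\le\beta$ almost surely, and $\beta\log L=o(\alpha)$.*

*Then, with $\Delta^2=\Delta_3^2+\Delta_4^2$,*

$$d_{TV}(S_t,g)=2\Phi(\Delta/2)-1+o(1).$$

*Suppose that $\Delta$ has a finite limit, and let $f$ be the density of $S_t$ with respect to the law of $g$. Then $f(g)-e^{V(g)-\Delta^2/2}\to0$ in probability, where*

$$V(z)=\sum_{j=3}^4\frac L{j!}\,\mathbb E\Big[|\xi|^j\,\mathrm{He}_j\Big(\frac{\xi\cdot z}{|\xi|}\Big)\Big],$$

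*and $V(g)$ is asymptotically $\mathcal N(0,\Delta^2)$.*

Hypothesis (H2) is a quantitative non-lattice condition. If $|X|^2=O(D)$ and $\alpha$ is constant, (H3) only requires $L/(D\log L)\to\infty$. No independence or log-concavity is assumed of the coordinates of $X$. The noise variance $t$ may be any fixed negative power of $L$, and for the turning arcs it will be removed. The proof is in Appendices C and D.

## 4 Examples

We take $p=1$ throughout this section.

### 4.1 Example 1: Zeta Distribution for the Degrees

Let $\varepsilon$ be a random sign, $\Lambda=\{1,\dots,M\}$ and $a_n=n^{-\theta}/\zeta(\theta)$ with $\theta>1$. Then $\Delta=L_M^a/L$, where

$$L_M^a=\Big(\sum_{n\le M}\frac{q_n}{24a_n^2}\Big)^{1/2}\asymp M^{\theta-1}L_M .$$

Condition (3.1) holds when $L/L_M^a$ is bounded below, because $N_n/a_n=O(M^{\theta+d-1})$ is polynomially smaller than $L_M^a$. If $L\to\infty$ with $L=o(L_M^a)$, then $\mathcal D\to1$, as one sees by lowering $M$ until $\Delta$ is a large constant.

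The implementation of Alegría et al. (2020) uses $\theta=2$. On $\mathbb S^2$ its critical number of waves is

$$L_M^a\sim\frac{\pi}{6\sqrt7}\,M^{7/2}\sqrt{\log M},$$

which exceeds the optimum by a factor of order $M$.

### 4.2 Example 2: A Logarithmic Tail

For $a_n\propto1/(n\log^2(n+1))$, the same computation gives $L_M^a\asymp L_M\log^2M$. One distribution is thus within a logarithmic factor of the optimum at all resolutions and for all covariances. Alegría et al. (2020) suggested tails of this kind for very irregular fields and high-dimensional spheres. In total variation they also outperform the zeta distribution for smooth fields on $\mathbb S^2$.

### 4.3 Example 3: Spherical Poisson Waves

The model of Bourguin et al. (2022) has $\varepsilon\equiv1$ and a Poisson number of waves, of mean $\nu$, all of degree $n\to\infty$. Take $\Lambda=\{n\}$, $L=\lceil\nu^3\rceil$ and $a_n=\nu/L$. The number of waves of degree $n$ is binomial, and is within $\nu^2/L$ of the Poisson law in total variation. So Theorem 1 applies when $\nu\gg N_n(\log\nu)^{d+1}$, with

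$$\Delta^2=\frac{r_n}{6\nu}+\frac{q_n}{24\nu^2}.$$

For $d\ge3$ the transition occurs at $\nu\asymp n^{2d-3}$ for even $n$, and at $\nu\asymp n^{3d/2-2}$ for odd $n$.

For $d=2$, the distance tends to $0$ if $\nu\gg n\log^3n$, and to $1$ if $\nu\le n/3$. The formula suggests a transition at $n\sqrt{\log n}$. That range is outside (3.1), and we do not prove this.

## 5 Practical Aspects

### 5.1 Number of Waves

The numbers $r_n$ and $q_n$ reduce to one-dimensional integrals, so $\Delta$ can be computed before simulating. Asymptotically, a distance of $0.05$ corresponds to $\Delta\approx1/8$, that is, to $L\approx8L_M$ under the optimal design. For $M=100$ on $\mathbb S^2$, the leading-order formulas give $L_M\approx3\times10^4$, against about $4\times10^6$ for the zeta distribution with parameter $2$. These values are orders of magnitude, since the theorems are asymptotic.

Total variation is a demanding criterion, because a degree of small variance counts as much as any other. Realizations can look satisfactory with far fewer waves.

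### 5.2 Checking a Simulation

With random signs, (3.3) is a weighted sum of the fourth Hermite moments of the harmonic components of one realization. In the critical window no other diagnostic, such as a search for striations, is asymptotically better at separating the output from the target.

## 6 Conclusions

At a given resolution, the asymptotic distance between the turning arcs output and its Gaussian target depends on the single number (3.2). Random signs and the degree distribution (3.5) are optimal for every covariance. The critical number of waves (3.4) exceeds the number of observed coefficients by a factor of order $\sqrt{M\log M}$ for $d=2$, and $M^{(d-1)/2}$ for $d\ge3$. It remains open whether the logarithm in (3.1) can be removed, which would settle the case of a single degree on $\mathbb S^2$.

## Appendices

The letters $c,C$ denote positive constants that depend only on the fixed parameters. We use four known results.

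**(T1)** (Tropp, 2012, Theorem 1.1.) Consider a sum of independent positive semi-definite $N\times N$ matrices, each of norm at most $\delta$. If the sum has expectation $\succeq\mu I$, its least eigenvalue is at most $\mu/2$ with probability at most $Ne^{-\mu/(8\delta)}$.

**(T2)** (Hargé, 2004.) Let $u$ have density proportional to $e^{-H}$, where $H$ is even and $H(u)-u^\top\Sigma u/2$ is convex for some $\Sigma\succ0$. Then $\mathbb E\psi(u)\le\mathbb E\psi(\Sigma^{-1/2}g)$ for every convex $\psi\ge0$. In particular, $\mathbb Euu^\top\preceq\Sigma^{-1}$.

**(T3)** (The Nualart–Peccati and Peccati–Tudor theorems; Nourdin and Peccati, 2012, Theorems 5.2.7 and 6.2.3.) Consider a sequence of vectors of multiple Wiener integrals of fixed orders. If the covariance matrices converge and all nontrivial contractions of each kernel with itself tend to zero, the vectors converge in law to a Gaussian vector.

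**(T4)** (Gaussian isoperimetry.) If $\mathbb P(g\in E)\ge1/2$, then $\mathbb P(\operatorname{dist}(g,E)>x)\le e^{-x^2/2}$ for $x\geq0$.

### A Proof of Theorems 1 and 2

We treat general $p$. The observed coefficients of one wave form the vector

$$X=\Big(\mathbf 1_{\{\kappa=n\}}\,\varepsilon\sqrt{p/a_n}\;e_\iota\otimes Y_n(\omega)\Big)_{n\in\Lambda}\in\mathbb R^D,\qquad D=p\sum_{n\in\Lambda}N_n.\tag{A.1}$$

It is centered with identity covariance, and $\mathcal D=d_{TV}(S,g)$ for $S=L^{-1/2}\sum_{\ell\le L}X_\ell$. Moreover,

$$\mathbb E(X\cdot X')^j=(\mathbb E\varepsilon^j)^2\,p^{j-1}\sum_{n\in\Lambda}a_n^{2-j}\int K_n^j\,d\sigma.\tag{A.2}$$

We first verify (H2) and then remove the Gaussian noise.

**Lemma A.1.** *There are $c,c_0\in(0,1]$, depending only on $d$, with the following property. If $\varphi$ is a spherical harmonic of degree $n\ge1$ with $\sup|\varphi|\le T$, where $T\ge3$, then for every $y\in\mathbb R$,*

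$$\sigma\{\cos(\varphi-y)\le1-c_0\}\ \ge\ c\,(\log T)^{-d}\,\sigma\{|\varphi|>1\}.$$

*Proof.* The rotation fields $\partial_{ij}=x_i\partial_j-x_j\partial_i$ have length at most $1$ and preserve the harmonics of degree $n$. They satisfy $|\nabla\varphi|^2=\sum_{i<j}(\partial_{ij}\varphi)^2$. Put $\psi=\max_{i<j}|\partial_{ij}\varphi|$. Bernstein's inequality on the orbits gives $\psi\le nT$. We write $B(x,\rho)$ for a geodesic ball.

Suppose $|\varphi(x)|>1$. The mean of $\varphi$ over the points at distance $\vartheta$ from $x$ is $\varphi(x)G_n(\cos\vartheta)/G_n(1)$. It vanishes for some $\vartheta\le C/n$ (Szegő, 1975, Theorem 8.1.2). Hence $\varphi$ has a zero in $B(x,C/n)$, and $\psi\ge cn$ at some point of that ball.

Starting from this point, move whenever possible to a point within distance $1/n$ where $\psi$ is at least twice as large. The process stops after at most $C\log T$ moves, at a point $x_*$ such that

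$$\psi_*:=\psi(x_*)\ge cn,\qquad\psi\le2\psi_*\ \text{ on }B(x_*,1/n).$$

Let $\partial$ be a rotation field with $|\partial\varphi(x_*)|=\psi_*$. The function $\partial\varphi$ is a Laplace eigenfunction with eigenvalue at most $dn^2$. The interior gradient estimate for elliptic equations, applied on $B(x_*,1/n)$ rescaled to unit size, bounds its gradient by $Cn\psi_*$ on $B(x_*,1/(2n))$. Thus, for $\rho=c/n$ with $c$ small,

$$\psi_*/2\le|\partial\varphi|\le2\psi_*\quad\text{on }B(x_*,2\rho).$$

Let $(O_\tau)$ be the rotations generated by $\partial$, and let $x'\in B(x_*,\rho)$. On $[0,\rho]$ the map $\tau\mapsto\varphi(O_\tau x')$ is monotone, with slope between $\psi_*/2$ and $2\psi_*$ in absolute value. Its image is an interval of length at least $\rho\psi_*/2\ge c$. If $c_0$ is small, at least half of any such interval consists of points $v$ with $\cos(v-y)\le1-c_0$.

Write $E=\{\cos(\varphi-y)\le1-c_0\}$. It follows that $O_\tau x'\in E$ for a proportion at least $1/8$ of the $\tau\in[0,\rho]$. Integrating over $x'$ and using the invariance of $\sigma$ gives $\sigma(E\cap B(x_*,2\rho))\ge\sigma(B(x_*,\rho))/8$. Therefore

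$$\sigma\big(E\cap B(x,Cn^{-1}\log T)\big)\ge cn^{-d}\qquad\text{whenever }|\varphi(x)|>1.$$

Integrating over $x$ yields $C(n^{-1}\log T)^d\,\sigma(E)\ge cn^{-d}\,\sigma\{|\varphi|>1\}$. ∎

Given $(\varepsilon,\kappa,\iota)$, the variable $\xi\cdot u$ is either zero or a spherical harmonic of positive degree evaluated at $\omega$. Applying the lemma with $T=L^{A+1}$ and averaging, we obtain:

$$\text{for the vector (A.1), (H2) holds with }\alpha=c(\log L)^{-d}\text{ whenever }|\xi|\le1.\tag{A.3}$$

Now assume (3.1) and put $\beta=p\,\varepsilon_{\max}^2\max_{n\in\Lambda}N_n/(La_n)$. Then $|X|^2\le\beta L$ and $\beta(\log L)^{d+1}\to0$, which gives (H3). Also $D=\mathbb E|X|^2\le L$ for large $L$, so all observed degrees are at most $L$.

**Lemma A.2.** *If $A$ is a large enough constant and $t=L^{-A}$, then $d_{TV}(S,S_t)\to0$.*

*Proof.* We integrate by parts in the poles, in the manner of Malliavin calculus (see Bally and Caramellino, 2016). Given the amplitudes, degrees and indices, $S$ is a smooth function of $\boldsymbol\omega\in(\mathbb S^d)^L$. Let $J$ be its differential and put $\Theta=JJ^\top$.

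The matrix $\Theta$ is a sum of $L$ independent positive semi-definite matrices. By Green's formula, $\Xi=\mathbb E\Theta$ is diagonal with entries $n(n+d-1)\ge1$. Since $|\nabla Y_n|^2=n(n+d-1)N_n$, each summand of $\Xi^{-1/2}\Theta\,\Xi^{-1/2}$ has trace at most $\beta$. By (T1),

$$\mathbb P(\lambda_{\min}(\Theta)\le1/2)\le De^{-1/(8\beta)}\to0.$$

So the cutoff $\chi=\min\{1,(4\lambda_{\min}(\Theta)-1)_+\}$ equals $1$ with probability tending to $1$.

Put $v=S_t-S=(\sqrt{1-t}-1)S+\sqrt t\,g$. For $\tau\in[0,1]$, the differential of $S+\tau v$ in $\boldsymbol\omega$ is $c_\tau J$, with a constant $c_\tau\in[1/2,1]$. For a smooth function $\phi$ with $|\phi|\le1$,

$$\chi\,\frac{d}{d\tau}\phi(S+\tau v)=c_\tau^{-1}\big\langle\nabla_{\boldsymbol\omega}[\phi(S+\tau v)],\ \chi J^\top\Theta^{-1}v\big\rangle.$$

The vector field $\chi J^\top\Theta^{-1}v$ is Lipschitz, and $\|\Theta^{-1}\|\le4$ on its support. By Bernstein's inequality, $S$ and its first two derivatives are bounded by a fixed power of $L$. The divergence of the field is therefore at most $L^C\sqrt t\,(1+|g|)$ in absolute value, with $C$ independent of $A$. Integration by parts gives

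$$|\mathbb E\phi(S_t)-\mathbb E\phi(S)|\le2\,\mathbb P(\chi\ne1)+2L^C\sqrt t\,(1+\sqrt D),$$

which tends to zero if $A$ is large. ∎

Apply Theorem 4 with this $t$. By (A.2), the terms of its $\Delta^2$ and $V$ are those of Theorems 1 and 2, multiplied by fixed powers of $1-t\to1$. With Lemma A.2, this proves the formula for $\mathcal D$.

Suppose $\Delta$ has a limit in $(0,\infty)$. The limit law of $f(g)$ has mean $1$, so $f(g)$ is uniformly integrable. Hence $\mathbb E[(1-f(g));\,V(g)\le\Delta^2/2]$ has the same limit as $\mathbb E(1-f(g))_+=d_{TV}(S_t,g)$. Lemma A.2 transfers this optimality from $S_t$ to $S$. ∎

### B Proof of Theorem 3

**Upper bound.** We may assume $\gamma>0$. Take random signs and the distribution (3.5). By (2.1), $q_n^{1/3}/N_n\ge cM^{-1/3}$ for $n\le M$, and $M\le CL_M^{2/5}$. Thus

$$La_n/N_n\ge cLM^{-1/3}L_M^{-2/3}\ge cLL_M^{-4/5}\ge cL^{1/5}.$$

So (3.1) holds, and Theorem 2 applies with $\Delta\sim L_M/L$.

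**Lower bound.** We may assume $\gamma<\infty$. Take any sequence of designs. After passing to a subsequence, one of the following three cases always occurs. Discarding degrees, or adding independent noise, cannot increase the distance.

*Case 1: $La_n\le N_n/(2d+2)$ for some $n\in(\sqrt M,M]$.* By Chebyshev's inequality, with probability tending to $1$ fewer than $N_n/(d+1)$ waves have degree $n$. The first row of $z_n$ then lies in the image of a fixed smooth map from $(\mathbb R\times\mathbb S^d)^j$ to $\mathbb R^{N_n}$, with $j(d+1)<N_n$. This image has Lebesgue measure zero, so $\mathcal D\to1$.

Outside Case 1 we have $cM\le L\le CL_M$, so $\log L\asymp\log M$. Call a degree $n\in(\sqrt M,M]$ *sparse* if $La_n<N_n(\log L)^{d+2}$.

*Case 2: Case 1 fails and at least $\sqrt M$ degrees are sparse.* Keep only the sparse degrees and take $1-t=(\log L)^{-d-2}$. Then $D\le CL$ and $|\xi|^2\le C(\log L)^{-d-2}$. By (A.3), Theorem 4 applies. From (A.2) and $q_n\ge N_n^2$,

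$$\Delta_4^2\ge\frac{(1-t)^4}{24}\sum_{n\text{ sparse}}\Big(\frac{N_n}{La_n}\Big)^2\ge\frac{\sqrt M}{24(\log L)^{6d+12}}\to\infty.$$

Again $\mathcal D\to1$.

*Case 3: Case 1 fails and fewer than $\sqrt M$ degrees are sparse.* Keep the set $\Lambda'$ of degrees in $(\sqrt M,M]$ that are not sparse. It satisfies (3.1). Hölder's inequality and $\sum a_n\le1$ give

$$\sum_{n\in\Lambda'}\frac{q_n}{a_n^2}\ge\Big(\sum_{n\in\Lambda'}q_n^{1/3}\Big)^3\sim\Big(\sum_{n=1}^Mq_n^{1/3}\Big)^3.$$

The equivalence follows from (2.1), since at most $2\sqrt M$ degrees were removed. As $\mathbb E\varepsilon^4\ge1$, we get $\Delta\ge(1-o(1))L_M/L$. Theorem 2 gives the required bound. ∎

### C Proof of Theorem 4

#### C.1 Preliminaries

By passing to subsequences, we may assume that $\Delta$ converges in $[0,\infty]$.

The case of an infinite limit follows from the finite case. Indeed, $\Delta_j^2$ is proportional to $(1-t)^j$. So for any fixed $T>0$ we can eventually choose $t'\in(t,1)$ at which $\Delta=T$, and (H1)–(H3) remain true. The law of $S_{t'}$ is that of $\varrho S_t+\sqrt{1-\varrho^2}\,g'$, where $\varrho^2=(1-t')/(1-t)$ and $g'$ is an independent standard Gaussian vector. Hence $d_{TV}(S_t,g)\ge d_{TV}(S_{t'},g)\to2\Phi(T/2)-1$, and we let $T\to\infty$. From now on the limit is finite.

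Choose $s>0$ with $\beta\log L=o(s^2)$ and $s^2=o(\alpha)$. Call a quantity *negligible* if it is uniformly $O(L^{-j})$ for every $j$. Define the closed convex set

$$\Omega=\Big\{u\in\mathbb R^D:\ \mathbb E\exp\frac{(\xi\cdot u)^2}{16\beta}\le L\Big\}.$$

If $|x|^2\le\beta$, then $\mathbb E\exp((x\cdot2g)^2/(16\beta))\le\sqrt2$. By Fubini's theorem and Markov's inequality, a random vector $u$ satisfies

$$\mathbb P(u\notin\Omega)\le\sqrt2/L\quad\text{if }\ \mathbb E\psi(u)\le\mathbb E\psi(2g)\text{ for all convex }\psi\ge0.\tag{C.1}$$

This applies in particular to $u=g$.

For fixed $z,u\in\Omega$ we have $\mathbb Ee^{2|\xi\cdot z|}\le e^{16\beta}L$ and $\mathbb P(|\xi\cdot u|>s)\le Le^{-s^2/(16\beta)}$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[e^{|\xi\cdot z|};\ |\xi\cdot z|>s\text{ or }|\xi\cdot u|>s\big]\quad\text{is negligible for }z,u\in\Omega.\tag{C.2}$$

Write $w=z+\mathrm iu$ and $m(w)=\mathbb Ee^{\xi\cdot w}$, with the dot product extended bilinearly. By (C.2), $m(w)=1+o(1)$ uniformly on $\Omega\times\Omega$.

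As in the saddlepoint method (Daniels, 1954), apply Fourier inversion to the density of $S_t$ tilted by $y\mapsto e^{z\cdot y}$. The density of $S_t$ at $z$ then equals

$$(2\pi)^{-D}\int m(w)^L\,e^{t\,w\cdot w/2-w\cdot z}\,du .$$

Dividing by the standard Gaussian density gives

$$f(z)=\mathbb E_uF(z+\mathrm iu),\qquad F(w)=m(w)^L\,e^{-(1-t)\,w\cdot w/2},\tag{C.3}$$

where $u$ is standard Gaussian. We treat $u\in\Omega$ and $u\notin\Omega$ separately.

#### C.2 The Integral over $\Omega$

In this subsection $z$ and $u$ are independent standard Gaussian vectors. On $\Omega\times\Omega$ we have $F=e^R$, where $R=L\log m-(1-t)\,w\cdot w/2$.

*Step 1: reduction to two polynomials.* Put $Q_j(w)=\frac L{j!}\mathbb E_\xi(\xi\cdot w)^j$ and $P=L(m-1)=\sum_{j\ge2}Q_j$. Note that $Q_2=(1-t)\,w\cdot w/2$. The identity $\mathbb Ee^{x\cdot w+x'\cdot\bar w}=e^{2x\cdot x'}$ shows that the $Q_j$ are orthogonal, as are their complex gradients, and that

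$$\mathbb E|Q_j|^2=2^j\Delta_j^2,\qquad\mathbb E|\nabla Q_j|^2=j\,2^{j-1}\Delta_j^2 .$$

We have $\Delta_2^2=(1-t)^2D/2\le L\beta/2$, and $\Delta_j^2\le24\beta^{j-4}\Delta_4^2/j!$ for $j\ge4$. Hence $\mathbb E|P|^2+\mathbb E|\nabla P|^2=O(L\beta+1)=o(L)$.

On $\Omega\times\Omega$, the function $R-\sum_{j\ge3}Q_j=L(\log m-m+1)$ is $O(|P|^2/L)$, and its gradient is $O(|P||\nabla P|/L)$. Put $Q=Q_3+Q_4$. It follows that on $\Omega\times\Omega$, whose probability tends to $1$,

$$R-Q\to0\text{ in probability, and }|R|+|\nabla R|\text{ is bounded in probability.}\tag{C.4}$$

*Step 2: uniform integrability.* For complex unit vectors $v,v'$,

$$v^\top\nabla^2R\,v'=L\,\mathbb E_\xi\Big[(\xi\cdot v)(\xi\cdot v')\Big(\frac{e^{\xi\cdot w}}m-1\Big)\Big]-\frac{L\,(\nabla m\cdot v)(\nabla m\cdot v')}{m^2}.$$

Here $L\,\mathbb E|\xi\cdot v|^2\le1$ and $\nabla m\cdot v=\mathbb E_\xi[(\xi\cdot v)(e^{\xi\cdot w}-1)]$. With (C.2), this shows that $\|\nabla^2R\|_{\rm op}=o(1)$ uniformly on $\Omega\times\Omega$.

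By (C.4), for some constant $T$ the set $E=\{(z,u)\in\Omega\times\Omega:|R|+|\nabla R|\le T\}$ eventually has probability at least $1/2$. Let $\rho$ be the distance from $(z,u)$ to $E$. Since $\Omega\times\Omega$ is convex, Taylor's formula gives $|R|\le T+T\rho+o(1)\rho^2$ on it. By (T4), the function $F_0=F\,\mathbf 1_{\Omega\times\Omega}$ satisfies

$$\mathbb E|F_0|^4=O(1).\tag{C.5}$$

*Step 3: Gaussian limits.* We have $\mathbb E_uQ=V(z)$, because $\mathbb E_u(x\cdot w)^j=|x|^j\mathrm{He}_j(x\cdot z/|x|)$. Let $u'$ be an independent copy of $u$, and put

$$U=Q(z+\mathrm iu)-V,\qquad U'=Q(z+\mathrm iu')-V.$$

The variables $V,U,U'$ are centered. Real and imaginary parts belonging to different ones are uncorrelated, since $\mathbb E_uU=0$. Also $\mathbb EV^2=\Delta^2$ and $\mathbb EQ^2=0$, so $\mathbb EU^2=-\Delta^2$.

Let $T_j=\frac L{j!}\mathbb E\xi^{\otimes j}$ for $j=3,4$. If $Z$ is a tensor of order $r\ge1$, viewed as a $D^{r-1}\times D$ matrix, then

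$$L\,\mathbb E\langle Z,\xi^{\otimes r}\rangle^2\le\beta^{r-1}L\,\mathbb E|Z\xi|^2\le\beta^{r-1}|Z|^2 .$$

By the Cauchy–Schwarz inequality, for $1\le r<j$ the $D^r\times D^{j-r}$ flattening of $T_j$ has operator norm at most $\beta^{(j-2)/2}\to0$. Its Hilbert–Schmidt norm is bounded, since $j!\,|T_j|^2=\Delta_j^2$.

The polynomial $Q_j(z+\mathrm iu)$ is homogeneous and harmonic in $(z,u)$, so it belongs to the $j$th Wiener chaos. Its kernel is $T_j$ composed in each argument with $(z,u)\mapsto z+\mathrm iu$, a map of norm $\sqrt2$. The kernel of $\mathbb E_uQ_j$ is $T_j$ itself. So the two bounds on flattenings hold, up to constants, for the real and imaginary parts of every chaos component of $V,U,U'$.

The norm of a contraction of a kernel with itself is at most the operator norm of the corresponding flattening times its Hilbert–Schmidt norm. Thus all nontrivial contractions tend to zero. By (T3), along a subsequence, $(V,U,U')$ converges in law to a Gaussian triple $(V_\infty,U_\infty,U'_\infty)$. Its members are independent, and $\mathbb Ee^{U_\infty}=\exp(\mathbb EU_\infty^2/2)=\lim e^{-\Delta^2/2}$.

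*Step 4: averaging over $u$.* Let $\chi\geq0$ be continuous with compact support, and write $F_0'=F_0(z+\mathrm iu')$. Then

$$\mathbb E\Big[\chi(V)\,\big|\mathbb E_uF_0-e^{V-\Delta^2/2}\big|^2\Big]=\mathbb E\Big[\chi(V)\big(F_0-e^{V-\Delta^2/2}\big)\overline{\big(F_0'-e^{V-\Delta^2/2}\big)}\Big].$$

By (C.4), $F_0-e^{V+U}\to0$ in probability. By (C.5), the integrand on the right is bounded in $L^2$. The expectation therefore converges to

$$\mathbb E\big[\chi(V_\infty)e^{2V_\infty}\big]\,\big|\mathbb Ee^{U_\infty}-\lim e^{-\Delta^2/2}\big|^2=0.$$

Since $V$ is bounded in probability,

$$\mathbb E_uF_0-e^{V-\Delta^2/2}\to0\quad\text{in probability.}\tag{C.6}$$

#### C.3 The Integral outside $\Omega$

We show that, uniformly in $z\in\Omega$,

$$\mathbb E_u\big[|F|;\,u\notin\Omega\big]\le o(1)\,\mathbb E_u\big[|F|;\,u\in\Omega\big]+o(1).\tag{C.7}$$

The idea is to bound the integrand by a mixture of log-concave functions that is comparable to it on $\Omega$.

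Fix $z\in\Omega$. Let $\tilde\xi,\tilde\xi'$ be independent, with density $e^{x\cdot z}/m(z)$ relative to the law of $\xi$. Their characteristic function is $\phi(u)=m(z+\mathrm iu)/m(z)$. For every Borel set $E$,

$$\mathbb E_u\big[|F|;\,u\in E\big]=\frac{m(z)^Le^{-(1-t)|z|^2/2}}{(2\pi)^{D/2}}\int_E|\phi(u)|^Le^{-t|u|^2/2}\,du.\tag{C.8}$$

For $E=\{|u|>L^{A+1}\}$, this is at most $2^L(2/t)^{D/2}e^{-tL^{2A+2}/4}$, which tends to zero by (H1).

Put $\zeta=\tilde\xi-\tilde\xi'$ and $h(y)=1-\cos y$, so that $|\phi(u)|^2=1-\mathbb Eh(\zeta\cdot u)$. By (C.2), the tilting density is $1+o(1)$ outside a set that is negligible under both laws. Hence, uniformly over measurable $\psi:\mathbb R^D\to[0,1]$,

$$\mathbb E\psi(\zeta)=(1+o(1))\,\mathbb E\psi(\xi-\xi')+\text{negligible}.\tag{C.9}$$

*A convex potential.* Put $\eta=c_0\alpha/16$. On the interval around $0$ where $h(\sqrt\eta\,y)<\eta$, define

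$$v_0(y)=-\log\big(1-h(\sqrt\eta\,y)/\eta\big).$$

With $h$ and $\sin$ evaluated at $\sqrt\eta\,y$,

$$v_0''=\frac{\eta(1-h)}{\eta-h}+\frac{\eta\sin^2}{(\eta-h)^2}.$$

This is at least $1$ on the whole interval. It is at most $6$ for $|y|\le1$, where $h\le\eta/2$ and $\sin^2\le\eta$. Let $v$ be the even $C^1$ function on $\mathbb R$ that equals $v_0$ on $[-1,1]$ and has $v''=1$ elsewhere. Then $v(0)=0$, $1\le v''\le6$ almost everywhere, and $v\le v_0$ where $v_0$ is defined.

Consider the error $e(y)=h(y)-\eta\,[1-\exp(-v(y/\sqrt\eta))]$. It vanishes for $|y|\le\sqrt\eta$ and is nonnegative on $[-2,2]$. Everywhere, $e\ge h-\eta$ and $|e|\le2$. Therefore

$$e(y)\ge\tfrac12c_0\,\mathbf 1_{\{h(y)\ge c_0\}}-\eta\,\mathbf 1_{\{|y|>2\}}.$$

Let $|u|\le L^{A+1}$ and $\pi_u=\mathbb P(|\xi\cdot u|>1)$. Conditioning on $\xi'$ and using (H2) gives $\mathbb P\{h((\xi-\xi')\cdot u)\ge c_0\}\ge\alpha\pi_u$. Also $\mathbb P\{|(\xi-\xi')\cdot u|>2\}\le2\pi_u$. By (C.9),

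$$\mathbb Ee(\zeta\cdot u)\ge\big(\tfrac14c_0\alpha-4\eta\big)\pi_u-\text{negligible},$$

and the bracket is zero. If $u\in\Omega$, then $|\mathbb Ee(\zeta\cdot u)|$ is negligible, by (C.2), (C.9) and the fact that $2s\le\sqrt\eta$ eventually.

*The comparison.* Let $b$ equal $\zeta/\sqrt\eta$ with probability $\eta$, and $0$ otherwise. Put $\Psi(u)=\mathbb E\exp(-v(b\cdot u))$. Then $\Psi\in[1-\eta,1]$ and $|\phi(u)|^2=\Psi(u)-\mathbb Ee(\zeta\cdot u)$. With $k=\lfloor L/2\rfloor$ and $L$ large, we obtain

$$|\phi|^L\le2\Psi^k\ \text{ on }\{|u|\le L^{A+1}\},\qquad|\phi|^L\ge\tfrac12\Psi^k\ \text{ on }\Omega.\tag{C.10}$$

We have $|b|^2\le\delta:=4\beta/\eta$, and $\delta\log L\to0$ by (H3). Applying (C.9) to squared linear forms, normalized by their bound, gives

$$tI+k\,\mathbb Ebb^\top=tI+k\,\mathbb E\zeta\zeta^\top=I+o(1)$$

in operator norm. Lemma D.1 and (H1) now show that the measure $\Psi^ke^{-t|u|^2/2}du$ gives $\Omega^c$ a proportion $o(1)$ of its mass, uniformly in $z$. Together with (C.8) and (C.10), this proves (C.7).

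#### C.4 Conclusion

Let $z$ be standard Gaussian. By (C.1), (C.3), (C.5) and (C.7), $f(z)-\mathbb E_uF_0\to0$ in probability. By (C.6), $f(z)-e^{V(z)-\Delta^2/2}\to0$ in probability. Since $V$ is asymptotically $\mathcal N(0,\Delta^2)$,

$$d_{TV}(S_t,g)=\mathbb E(1-f)_+=\mathbb E\big(1-e^{V-\Delta^2/2}\big)_++o(1)=2\Phi(\Delta/2)-1+o(1).\qquad∎$$

### D Concentration of a Mixture of Log-Concave Measures

Writing a non-convex weight as a mixture of Gaussian ones is a known device for gradient models (Biskup and Spohn, 2011). Here the mixing law is tilted by a partition function that can fluctuate greatly. We control it by regularizing that function on the small eigenvalues only.

**Lemma D.1.** *There is an absolute constant $\delta_0>0$ with the following property. Let $v$ be an even function with $v(0)=0$, $v'$ Lipschitz and $1\le v''\le6$. Let $b$ be a random vector in $\mathbb R^D$ with $|b|^2\le\delta\le\delta_0$ and $tI+k\,\mathbb Ebb^\top\succeq\frac34I$, where $t\in(0,1)$. Let $\mu$ be the probability measure with density proportional to $e^{-t|u|^2/2}\big(\mathbb Ee^{-v(b\cdot u)}\big)^k$. Then*

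$$\mu(\Omega^c)\le\frac{\sqrt2}L+\sum_{j\ge1}\Big(D\sqrt{2/t}\;e^{-1/(16\delta)}\Big)^j.$$

*Proof.* Let $\mathbf b=(b_1,\dots,b_k)$ consist of independent copies of $b$. Define

$$H_{\mathbf b}(u)=\frac t2|u|^2+\sum_\ell v(b_\ell\cdot u),\qquad\Sigma_{\mathbf b}=tI+\sum_\ell b_\ell b_\ell^\top,\qquad J(\mathbf b)=\int e^{-H_{\mathbf b}}\,du .$$

Then $\nabla^2H_{\mathbf b}\succeq\Sigma_{\mathbf b}$. The measure $\mu$ is the mixture of the densities $e^{-H_{\mathbf b}}/J(\mathbf b)$, with mixing law proportional to $J\,d\mathbb P$.

Let $n(\mathbf b)$ be the number of eigenvalues of $\Sigma_{\mathbf b}$ below $1/4$. When $n(\mathbf b)=0$, (T2) and (C.1) apply to the density $e^{-H_{\mathbf b}}/J(\mathbf b)$. Thus

$$\mu(\Omega^c)\le\frac{\sqrt2}L+\frac{\mathbb E[J;\,n(\mathbf b)\ge1]}{\mathbb EJ}.\tag{D.1}$$

*Step 1: regularization.* Fix a smooth compactly supported $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[0,1/8]$ and to $0$ on $[1/4,\infty)$. Put

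$$H^+_{\mathbf b}(u)=H_{\mathbf b}(u)+\tfrac12u^\top\chi(\Sigma_{\mathbf b})u,\qquad J^+(\mathbf b)=\int e^{-H^+_{\mathbf b}}\,du .$$

Then $\nabla^2H^+_{\mathbf b}\succeq I/8$ for every $\mathbf b$.

Interpolate linearly from $H_{\mathbf b}$ to $H^+_{\mathbf b}$, with parameter $\tau\in[0,1]$. By (T2), the derivative of the logarithm of the partition function lies between $-\frac12\operatorname{tr}[\chi(\Sigma_{\mathbf b})(\Sigma_{\mathbf b}+\tau\chi(\Sigma_{\mathbf b}))^{-1}]$ and $0$. Integrating in $\tau$ gives

$$1\le\frac{J(\mathbf b)}{J^+(\mathbf b)}\le\Big(\frac{\det(\Sigma_{\mathbf b}+\chi(\Sigma_{\mathbf b}))}{\det\Sigma_{\mathbf b}}\Big)^{1/2}\le(2/t)^{n(\mathbf b)/2}.$$

Let $\mathbb P^+$ be the probability measure proportional to $J^+d\mathbb P$. The last term of (D.1) is then at most

$$\sum_{j=1}^D(2/t)^{j/2}\;\mathbb P^+(n(\mathbf b)\ge j).\tag{D.2}$$

*Step 2: one coordinate has little effect on $J^+$.* Let $\mathbf b$ and $\mathbf b'$ differ in one coordinate, and let $\|\cdot\|_1$ be the trace norm. For symmetric matrices, Duhamel's formula gives $\|e^{\mathrm i\tau\Sigma}-e^{\mathrm i\tau\Sigma'}\|_1\le|\tau|\,\|\Sigma-\Sigma'\|_1$. Writing $\chi$ as a Fourier integral, we get

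$$\|\chi(\Sigma_{\mathbf b})-\chi(\Sigma_{\mathbf b'})\|_1\le C\delta .$$

Interpolate linearly from $H^+_{\mathbf b}$ to $H^+_{\mathbf b'}$. By (T2), each of the corresponding probability measures satisfies $\mathbb Euu^\top\preceq8I$. Since $0\le v(y)\le3y^2$, the mean of $H^+_{\mathbf b'}-H^+_{\mathbf b}$ under each of them is $O(\delta)$. Therefore

$$|\log J^+(\mathbf b)-\log J^+(\mathbf b')|\le C\delta,$$

with an absolute constant $C$.

It follows that under $\mathbb P^+$, the law of $b_\ell$ given $b_1,\dots,b_{\ell-1}$ has density at least $e^{-C\delta}$ relative to the law of $b$. Choose $\delta_0$ so that this is at least $2/3$. We can then generate $\mathbf b\sim\mathbb P^+$ one coordinate at a time. With probability $2/3$, draw $b_\ell$ from the law of $b$, independently of the past, and set $\hat b_\ell=b_\ell$. Otherwise draw $b_\ell$ from the residual law and set $\hat b_\ell=0$. The $\hat b_\ell$ are independent, and

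$$\Sigma_{\mathbf b}\succeq\hat\Sigma:=tI+\sum_\ell\hat b_\ell\hat b_\ell^\top,\qquad\mathbb E\hat\Sigma\succeq\tfrac12I.$$

*Step 3: many small eigenvalues are very unlikely.* We need a tail bound for sums of eigenvalues, of the type obtained by Huang (2019), and we derive it from (T1). For a symmetric matrix $\Sigma$, let $\Sigma^{[j]}$ be the restriction of

$$\sum_{i=1}^jI^{\otimes(i-1)}\otimes\Sigma\otimes I^{\otimes(j-i)}$$

to the antisymmetric tensors. The map $\Sigma\mapsto\Sigma^{[j]}$ is linear, and the eigenvalues of $\Sigma^{[j]}$ are the sums of $j$ eigenvalues of $\Sigma$ with distinct indices.

In particular, $(\hat b_\ell\hat b_\ell^\top)^{[j]}$ is positive semi-definite with norm at most $\delta$, and $\mathbb E\hat\Sigma^{[j]}\succeq\frac j2I$. The deterministic term $tjI$ can be split into pieces of norm at most $\delta$. If $n(\mathbf b)\ge j$, then $\lambda_{\min}(\hat\Sigma^{[j]})<j/4$. By (T1),

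$$\mathbb P^+(n(\mathbf b)\ge j)\le\binom Dj e^{-j/(16\delta)}.$$

Substituting in (D.2) and (D.1) proves the lemma. ∎

## References

Alegría, A., Emery, X. and Lantuéjoul, C. (2020). The turning arcs: a computationally efficient algorithm to simulate isotropic vector-valued Gaussian random fields on the $d$-sphere. arXiv:2003.13486.

Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli*, 22.

Biskup, M. and Spohn, H. (2011). Scaling limit for a class of gradient fields with nonconvex potentials. *Annals of Probability*, 39.

Bourguin, S., Durastanti, C., Marinucci, D. and Todino, A. P. (2022). Spherical Poisson waves. arXiv:2203.04721.

Daniels, H. E. (1954). Saddlepoint approximations in statistics. *Annals of Mathematical Statistics*, 25.

De, D. and Kunisky, D. (2026). Statistical-to-computational gaps in central limit theorems for high-dimensional tensors. arXiv:2611.15803.

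Greco, G. and Marinucci, D. (2026). Sparsity for isotropic spherical random fields. arXiv:2601.21535.

Hargé, G. (2004). A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. *Probability Theory and Related Fields*, 130.

Huang, D. (2019). A generalized Lieb's theorem and its applications to spectrum estimates for a sum of random matrices. *Linear Algebra and its Applications*, 579.

Katsevich, A. (2025). Saddle point approximation and central limit theorem for densities in high dimensions. arXiv:2510.21545.

Marinucci, D. and Peccati, G. (2011). *Random Fields on the Sphere*. Cambridge University Press.

Marinucci, D. and Rossi, M. (2015). Stein–Malliavin approximations for nonlinear functionals of random eigenfunctions on $\mathbb S^d$. *Journal of Functional Analysis*, 268.

Marinucci, D. and Wigman, I. (2014). On nonlinear functionals of random spherical eigenfunctions. *Communications in Mathematical Physics*, 327.

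Matheron, G. (1973). The intrinsic random functions and their applications. *Advances in Applied Probability*, 5.

Nourdin, I. and Peccati, G. (2012). *Normal Approximations with Malliavin Calculus*. Cambridge University Press.

Rácz, M. Z. and Richey, J. (2019). A smooth transition from Wishart to GOE. *Journal of Theoretical Probability*, 32.

Szegő, G. (1975). *Orthogonal Polynomials*, 4th edition. American Mathematical Society.

Tang, Y. and Reid, N. (2021). Laplace and saddlepoint approximations in high dimensions. arXiv:2107.10885.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12.
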